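# Lower Bounds for Manifold Free Optimization and the Advantage of Random Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manifold free Riemannian optimization seeks a stationary point of a cost function on a closed $d$-dimensional manifold known only through $n$ noiseless samples. Given $m+1$ bounded derivatives and a quasi-uniform sample of spacing $h=n^{-1/d}$, local polynomial methods come within $O(h^{m+1})$ of a point whose Riemannian gradient is $O(h^m)$. We ask how small the gradient can be made when a distance $\delta$ is allowed, for fixed $d\ge2$ and codimension at least two. For quasi-uniform samples, and $\delta$ between $h$ and a small constant, the worst-case answer has order $h^{m+1}/\delta$. This holds even with a known linear cost and known tangent spaces at the samples. We then show that the sampling assumption is itself an obstacle. In the same range, independent uniform samples gain a factor $(h/\delta)^{2/(d-1)}$ if $m=1$, and $(h/\delta)^{1/(d-1)}$ if $m\ge2$. When only points and cost values are observed, we prove that these gains are optimal for $m=1$ in every dimension, for surfaces at every $m$, and up to the square root of a logarithm for $d=3$. For $m\ge2$ and $d\ge4$, a polynomial gap remains.

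## 1 Introduction

In many constrained problems, the feasible set is a low dimensional manifold of which only examples are available. Consider
$$\min_{x\in\mathcal M}f(x),\tag{1.1}$$
where $\mathcal M\subset\mathbb R^D$ is a closed $d$-dimensional submanifold, and the input consists of $n$ points of $\mathcal M$ with their cost values. Shustin, Avron and Sober [1] approach Problem (1.1) by running Riemannian gradient descent on a moving least-squares approximation of degree $m$ [2]. They distinguish three scenarios: the cost is only sampled; the cost is known; the cost and the tangent spaces at the samples are known. Their guarantees have the following form.

**Definition 1** (Near-stationary point). A point $x\in\mathbb R^D$ is *$(\delta,\varepsilon)$-stationary* if some $p\in\mathcal M$ satisfies $\|x-p\|\le\delta$ and $\|\operatorname{grad}f(p)\|\le\varepsilon$.

Put $h=n^{-1/d}$. For a quasi-uniform sample, [1, Section 4.2] obtains $\delta=O(h^{m+1})$ and $\varepsilon=O(h^m)$, apart from the stopping tolerance and a term due to the approximate retraction.

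In this paper we study which other pairs $(\delta,\varepsilon)$ are attainable by any method. The interesting range is $\delta\ge h$. There the samples are used to identify a region containing a very accurate stationary point, for instance before a more expensive local search.

In this range, the difficulty is not determined by the worst-case error in reconstructing $\mathcal M$. If a point is far from all approximate stationary points, then a long gradient flow line leaves it. A long curve can stay at distance of order $h$ from a given quasi-uniform set. However, a fixed curve of diameter $\delta$ typically passes within order
$$w:=(n\delta)^{-1/(d-1)}=h\,(h/\delta)^{1/(d-1)}\tag{1.2}$$
of one of $n$ random samples, and an interpolant is unusually accurate near a sample. We turn this observation into an algorithm, and prove lower bounds that limit what any algorithm can gain.

### 1.1 Contributions

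Table 1 summarizes the results. The parameters $d\ge2$, $D\ge d+2$ and $m\ge1$ are fixed. The manifold and the cost have $m+1$ derivatives bounded by a sufficiently large constant (Assumption 2), and $n$ is large.

**Table 1.** Order of the attainable $\varepsilon$. Unstarred entries are optimal up to constants.

| Sample | $\delta\le ch^{m+1}$ | $Ch^{m+1}\le\delta\le h$ | $h\le\delta\le c$ |
|---|---|---|---|
| Fixed quasi-uniform | $h$ | $h^m$ | $h^{m+1}/\delta$ |
| Independent uniform, $m=1$ | $h$ | $h$ | $w^2/\delta$ |
| Independent uniform, $m\ge2$ | $h$ | $h^m$ | $h^mw/\delta\ \ (*)$ |
| Best nonadaptive design, for graphs over a known torus | $h$ | $h^m$ | $w^{m+1}/\delta$ |

The first two columns follow from standard interpolation and bump arguments, and are included to complete the picture. Our contributions concern the last column.

- **Quasi-uniform samples.** The rate $h^{m+1}/\delta$ is optimal in all three scenarios of [1] (Theorems 6 and 11). The hard instances depend on the sample set, so the bound applies to any guarantee that uses only quasi-uniformity.
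- **Random samples.** Independent samples improve this rate by a power of $h/\delta$, for every $d\ge2$ and $m\ge1$, with no logarithmic loss (Theorem 7). For $m=1$, returning the sample of least cost is already optimal (Theorem 12).
- **The main lower bound.** Without tangent spaces, the starred entry is optimal for $d=2$, and optimal up to a factor $\sqrt{\log(e\delta/h)}$ for $d=3$. For $d\ge4$ we prove a weaker lower bound (Theorem 14). The construction makes noiseless samples behave like noisy ones, without creating additional stationary points.
- **Separations.** For $m\ge2$ and a fixed small $\delta$, the three sampling models have polynomially different rates on graphs over a torus. If also $d\le5$, tangent spaces give a polynomial improvement for random samples, although they give none for quasi-uniform samples (Corollary 15).

For example, take surfaces with $m\ge2$ and a fixed small $\delta$. The optimal rates are $n^{-(m+1)/2}$ for quasi-uniform samples, $n^{-(m+2)/2}$ for random samples, and $n^{-(m+1)}$ for the best design on graphs. We count samples only, and make no claims about running time.

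### 1.2 Related Work

**Optimization on unknown manifolds.** Besides [1], there are methods based on graph Gaussian processes [3], on score functions [4], and, for Fréchet means, on a local sampler [5]. Aamari and Levrard [6] give minimax rates for estimating a manifold and its tangent spaces. Our regularity class is modeled on theirs. We are not aware of earlier minimax results for Definition 1 with quasi-uniform or independent samples and $\delta\gg h$.

**Complexity of finding stationary points.** The criterion in Definition 1 is studied for nonsmooth functions in high dimension by Kornowski and Shamir [7]. Converting an error in value into such a guarantee is Ekeland's principle [8].

In fixed dimension, lower bounds based on hiding a long valley go back to Vavasis [9]. Trapping a gradient flow between sampled walls was introduced by Bubeck and Mikulincer [10], developed in [11, 12], and extended to higher smoothness in [13]. Proposition 9 is essentially one round of the grid trapping of [12], with interpolation on the walls.

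Starting from the best of many random points is an idea of Aldous [14], to which our argument for $m=1$ is closely related. Ou, Paudice and Wang [15] recently used it to separate randomized from deterministic search. The algorithms in [9–15] choose where to query a known domain. Their bounds do not determine what can be inferred from a prescribed sample.

**Random information.** For several approximation problems, random points are as good, or nearly as good, as optimal points [16, 17]. In our problem they are polynomially better than quasi-uniform points, and for $m\ge2$ they are polynomially worse than optimal points.

## 2 Preliminaries

We write $\|\cdot\|$ for Euclidean and operator norms. Constants $c,C>0$ may depend on the fixed parameters introduced in this section, but never on $n$ or $\delta$. All results are stated for sufficiently large $n$.

### 2.1 Instances and Samples

**Assumption 2** (Regularity). Fix $K\ge1$. The manifold $\mathcal M$ is smooth and closed, its volume is at most $K$, and $f$ is smooth. Each $p\in\mathcal M$ has a chart
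$$\varphi_p(u)=p+u+N_p(u)\in\mathcal M,\qquad u\in T_p\mathcal M,\quad \|u\|\le1/K,$$
with $N_p(u)\perp T_p\mathcal M$, $N_p(0)=0$ and $\mathrm DN_p(0)=0$. Its image contains $\mathcal M\cap B_{1/K}(p)$. The derivatives of orders $1,\dots,m+1$ of $\varphi_p$ and $f\circ\varphi_p$ are bounded by $K$.

The chart is $K$-Lipschitz and does not decrease volume. Hence
$$\operatorname{vol}(\mathcal M\cap B_r(p))\ge cr^d\qquad(0<r\le1).\tag{2.1}$$

A sample is *quasi-uniform* if its fill distance is at most a fixed constant times its separation radius. The fill distance is the largest distance from a point of the domain to the sample. The separation radius is half the smallest distance between two samples. By Eq. (2.1), a quasi-uniform sample of $n$ points has fill distance at most $Ch$.

A sample is *random* if its points are drawn independently from the normalized volume measure of $\mathcal M$. By *tangent data* we mean $T_p\mathcal M$ and $\operatorname{grad}f(p)$ at every sample $p$.

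Our lower bounds use a special family of instances. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and fix a smooth embedding $\iota:\mathbb T^d\to\mathbb R^{D-1}$, which exists because $D\ge d+2$. A *graph instance* is
$$\mathcal M_F=\{(\iota(z),F(z)):z\in\mathbb T^d\},\qquad f(x)=x_D.$$
Here $F$ is smooth, and its derivatives of orders $1,\dots,m+1$ are bounded by a constant $K_1(d,m)$, chosen large enough for the constructions in Section 5. By the inverse function theorem, all graph instances satisfy Assumption 2 once $K$ is large enough, which we assume. The induced metric is uniformly equivalent to the flat one, so
$$c\|\nabla F(z)\|\le\|\operatorname{grad}f(\iota(z),F(z))\|\le C\|\nabla F(z)\|.\tag{2.2}$$

On graph instances the algorithm knows $f$ and $\iota$. A *design* is a set of at most $n$ locations in $\mathbb T^d$, possibly random, chosen independently of $F$. The corresponding sample consists of the points of $\mathcal M_F$ above these locations.

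### 2.2 Testing

We use standard properties of the Hellinger distance $H$, the $L_2$ distance between square roots of densities (see [18, Chapter 2]). It dominates total variation and does not increase under measurable maps. Its square is subadditive over products. If two joint laws give some variable the same marginal, then $H^2$ is the mean of the conditional $H^2$ given that variable. We also use Le Cam's method in the following form.

**Lemma 3** (Two priors). *Consider two priors on instances and disjoint closed sets $\mathcal E_+,\mathcal E_-\subset\mathbb R^D$. Suppose that under prior $\pm$, all $(\delta,\varepsilon)$-stationary points lie in $\mathcal E_\pm$. If the two laws of the data are within $1/4$ in total variation, then no algorithm succeeds with probability at least $2/3$ on every instance.*

*Proof.* The two average success probabilities sum to at most $\mathbb P_+(\text{output}\in\mathcal E_+)+\mathbb P_-(\text{output}\notin\mathcal E_+)\le5/4$. ∎

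## 3 Minimizing a Certified Cost

The algorithm in this section interpolates both the manifold and the cost. It then minimizes the interpolated cost plus an error bound that vanishes at a sample.

Let $\nu_0=0,\nu_1,\dots,\nu_J$ be the points $\gamma/m$, where $\gamma\in\mathbb N_0^d$ and $|\gamma|\le m$. They include the coordinate vectors and are unisolvent for polynomials of degree $m$. Fix $\kappa\le1/(4\sqrt d)$ so small that all $\kappa$-perturbations of these nodes are unisolvent, with uniformly bounded Lagrange polynomials.

A *stencil of size $\ell$ based at $p_0$* consists of samples $p_0,\dots,p_J$ and a matrix $U\in\mathbb R^{D\times d}$ with orthonormal columns, such that
$$\|p_i-p_0-\ell U\nu_i\|\le\kappa\ell\qquad(0\le i\le J).$$
Let $(P,\widehat f):\mathbb R^d\to\mathbb R^D\times\mathbb R$ be the polynomial of degree at most $m$ that takes the value $(p_i,f(p_i))$ at $U^{\mathsf T}(p_i-p_0)$.

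**Lemma 4** (Error near the base). *For small $\ell$, each stencil has a chart $\varphi:\{\|u\|\le2\ell\}\to\mathcal M$ with $U^{\mathsf T}(\varphi(u)-p_0)=u$. It covers all points of $\mathcal M$ within $2\ell$ of $p_0$. The error $E=(\varphi,f\circ\varphi)-(P,\widehat f)$ satisfies $\|\mathrm DE\|\le C\ell^m$ and*
$$\|E(u)\|\le C_*\ell^{m+1-k}\|u\|^k\tag{3.1}$$
*with $k=1$. Given tangent data, a computable linear correction of $(P,\widehat f)$ yields Eq. (3.1) with $k=2$.*

*Proof.* Each $p_i-p_0$ is within $2K\ell^2$ of $T_{p_0}\mathcal M$. Thus every column of $U$ is within $\kappa+2K\ell\le1/(2\sqrt d)$ of that space. It follows that $U^{\mathsf T}:T_{p_0}\mathcal M\to\mathbb R^d$ has singular values at least $\sqrt3/2$. The inverse function theorem, applied to $U^{\mathsf T}(\varphi_{p_0}-p_0)$, gives $\varphi$ on a ball of fixed radius. It also bounds the derivatives of $(\varphi,f\circ\varphi)$ of orders $1,\dots,m+1$.

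Interpolation reproduces the Taylor polynomial of degree $m$. The Taylor remainder is $O(\ell^{m+1})$ at the nodes, and the Lagrange polynomials have $j$-th derivatives $O(\ell^{-j})$. Therefore $\|\mathrm D^jE\|\le C\ell^{m+1-j}$ for $j=1,2$. Since $E(0)=0$, the case $k=1$ follows.

Tangent data determine $\mathrm D\varphi(0)=(U^{\mathsf T}|_{T_{p_0}\mathcal M})^{-1}$ and $\nabla(f\circ\varphi)(0)$, and hence $\mathrm DE(0)$. Adding $\mathrm DE(0)u$ to the interpolant gives the case $k=2$. ∎

> **Algorithm 1** (Certified cost minimization)
>
> 1. **Input:** the sample and a size $\ell$. Set $k=2$ if tangent data are given, and $k=1$ otherwise.
> 2. Over all stencils of size $\ell$ and all $\|u\|\le\ell$, minimize $\widehat f(u)+C_*\ell^{m+1-k}\|u\|^k$. Use the corrected interpolants if $k=2$.
> 3. **Return** $\widehat x=P(u)$ at a minimizer. If there is no stencil, return any sample.

Suppose a stencil exists. The minimum is attained by compactness. Let $\widehat p=\varphi(u)\in\mathcal M$ correspond to the minimizer. By Eq. (3.1), the minimized quantity is an upper bound on $f(\varphi(u))$, and exceeds it by at most twice the penalty. Thus
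$$\|\widehat x-\widehat p\|\le C_*\ell^{m+1},\qquad f(\widehat p)\le f(p)+2C_*\ell^{m+1-k}\|p-p_0\|^k\tag{3.2}$$
for every base $p_0$ of a stencil and every $p\in\mathcal M$ with $\|p-p_0\|\le\ell$.

Stencils are easy to find. Given a sample $p_0$, let $U$ span $T_{p_0}\mathcal M$. For small $\ell$, it suffices to have a sample within $\kappa\ell/2$ of each point $\varphi_{p_0}(\ell U\nu_i)$. We take $\ell=Ah$, with $A$ a large constant. Then:

- **(S1)** In a quasi-uniform sample, every sample is a base, and the fill distance is at most $\ell$.
- **(S2)** In a random sample, any point selected using only the first half of the sample is a base with conditional probability at least $1-Je^{-cA}$. This follows by applying Eq. (2.1) to the second half. Here $c$ does not depend on $A$.

## 4 Analysis of the Attainable Accuracy

Fix $\delta,\varepsilon>0$. Call $p\in\mathcal M$ *bad* if it is not $(\delta/2,\varepsilon)$-stationary, and let $t_*$ be the infimum of $f$ over the bad points. Any output within $\delta/2$ of a point of $\mathcal M$ with cost below $t_*$ is $(\delta,\varepsilon)$-stationary. If there are no bad points, the condition on the cost is vacuous, so we assume there are some.

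**Lemma 5** (A long path below the bad points). *There are a point $p\in\mathcal M$ and a path $\Gamma\subset\mathcal M$ such that $f\le t_*-\varepsilon\delta/8$ on $\Gamma$, and $\Gamma$ has points at every distance in $[\delta/4,\delta/2]$ from $p$.*

*Proof.* Choose a bad $p$ with $f(p)\le t_*+\varepsilon\delta/8$, and follow the unit speed negative gradient flow from it. While the flow is within $\delta/2$ of $p$, the cost decreases at a rate exceeding $\varepsilon$. Since $f$ is bounded below, the flow reaches distance $\delta/2$. Let $\Gamma$ be its part between the first times at distances $\delta/4$ and $\delta/2$. On this part, $f\le f(p)-\varepsilon\delta/4$. ∎

The path depends on the instance but not on the sample. This is why no union bound, and no logarithm, appears below.

**Theorem 6** (Quasi-uniform samples). *Under Assumption 2, let the sample be quasi-uniform and $h\le\delta\le1$. Then Algorithm 1 returns a $(\delta,Ch^{m+1}/\delta)$-stationary point.*

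*Proof.* Apply Eq. (3.2) and (S1) to a point of $\Gamma$. We get $f(\widehat p)\le t_*-\varepsilon\delta/8+Ch^{m+1}$, which is below $t_*$ if $\varepsilon$ is a large multiple of $h^{m+1}/\delta$. Moreover, $\|\widehat x-\widehat p\|\le Ch^{m+1}\le\delta/2$. ∎

**Theorem 7** (Random samples). *Under Assumption 2, let the sample be random and $h\le\delta\le1$. Each of the following holds with probability at least $9/10$.*

1. *The sample of least cost is $(\delta,Cw^2/\delta)$-stationary.*
2. *Algorithm 1 returns a $(\delta,Ch^mw/\delta)$-stationary point.*
3. *Given tangent data, Algorithm 1 returns a $(\delta,Ch^{m-1}w^2/\delta)$-stationary point.*

*Proof.* Put $r=Aw\le\ell$. For $p\in\Gamma$, consider the half-ball
$$G_p=\varphi_p\big(\{u:\|u\|\le r/K,\ \langle u,\operatorname{grad}f(p)\rangle\le0\}\big).$$
It lies within distance $r$ of $p$ and has volume at least $cr^d$. By Taylor's theorem, $f\le f(p)+r^2$ on $G_p$.

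By Lemma 5, $\Gamma$ contains at least $\delta/(12r)$ points at mutual distances at least $3r$. Their half-balls are disjoint, and their union has probability at least
$$c\delta r^{d-1}=cA^{d-1}/n.$$
Hence, with probability at least $1-e^{-cA}$, the first half of the sample contains a point $p_0\in G_p$ for some $p\in\Gamma$. By (S2), for large $A$, with probability at least $9/10$ such a point exists and is a base.

On this event, the least sampled cost is at most $t_*-\varepsilon\delta/8+r^2$. Also, Eq. (3.2) gives
$$f(\widehat p)\le t_*-\varepsilon\delta/8+2C_*\ell^{m+1-k}r^k,\qquad\|\widehat x-\widehat p\|\le\delta/2.$$
In each of the three cases, the stated $\varepsilon$ makes the relevant cost smaller than $t_*$. ∎

Although $\delta$ may be large, the outputs in both theorems lie within $O(h^{m+1})$ of $\mathcal M$. The next two propositions supply the remaining upper bounds in Table 1.

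**Proposition 8** (Short distances). *Under Assumption 2, the pairs $(0,Ch)$ and $(Ch^{m+1},Ch^m)$ are attainable from a quasi-uniform sample, and with probability $9/10$ from a random sample.*

*Proof.* By (S1), or by Eq. (2.1) and (S2), there is a base within $\ell$ of a global minimizer. The sample $p$ of least cost then satisfies $f(p)\le\min_{\mathcal M}f+Ch^2$. A step of length $h$ in its chart gives $\min_{\mathcal M}f\le f(p)-h\|\operatorname{grad}f(p)\|+Kh^2/2$. This proves the first claim.

For the second, minimize $\|\nabla\widehat f(u)\|$ over all stencils and $\|u\|\le\ell$. By Lemma 4, the minimum is $O(h^m)$, and so is $\|\nabla(f\circ\varphi)(u)\|$ at the minimizer. The singular values of $\mathrm D\varphi$ are at least one, so $P(u)$ has the required property. ∎

**Proposition 9** (A design on walls). *For $h\le\delta\le1$, there is a deterministic design that attains $(\delta,Cw^{m+1}/\delta)$ on every graph instance.*

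*Proof.* Cut $\mathbb T^d$ into boxes of diameter at most $c\delta$, using $O(1/\delta)$ coordinate walls. With $n$ points we can place a grid of spacing $O(w)$ on every wall. Piecewise polynomial interpolation then recovers $F$ on the walls with error $O(w^{m+1})$. Return the lowest point of the interpolated graph over the walls.

For small $c$, the projection of $\Gamma$ to $\mathbb T^d$ cannot fit in a box, so it meets a wall. The true cost at the selected location is therefore at most $t_*-\varepsilon\delta/8+Cw^{m+1}$. We conclude as in Theorem 6. ∎

## 5 Lower Bounds

All hard instances in this section are graph instances, so the bounds hold with a known linear cost. We first construct valleys whose stationary points can be moved a long way by a small change in height. We then hide that change from each type of sample.

### 5.1 Valleys with Movable Stationary Points

Write $z=(x,y)\in\mathbb T^{d-1}\times\mathbb T$ and $r(x)=\operatorname{dist}(x,\pi\mathbb Z^{d-1})$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Put $L=8\|\chi'\|_\infty\ge16$. Derivative bounds below are for orders $j\le m+1$.

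**The profile across the valleys.** For $0<\sigma\le1$, let
$$Q_\sigma(x)=\sum_{i=1}^{d-1}\int_0^{x_i}\sin t\,(\sin^2t+\sigma^2)^{(m-1)/2}\,dt.$$
The integrand is odd and periodic, so $Q_\sigma$ is periodic. The function $(s,\sigma)\mapsto s(s^2+\sigma^2)^{(m-1)/2}$ is smooth away from the origin and homogeneous of degree $m$. Consequently,
$$\|\nabla Q_\sigma(x)\|\ge c\,r(x)^m,\qquad\|\mathrm D^jQ_\sigma(x)\|\le C(r(x)+\sigma)^{m+1-j}\quad(j\ge1).\tag{5.1}$$
For $\sigma=1$ we also have $c\,r(x)\le\|\nabla Q_1(x)\|\le Cr(x)$.

**The profile along the valleys.** Let $\lambda>0$ be small. Fix a smooth odd function $\operatorname{sg}$ that equals $1$ on $[1,\infty)$. Let $g$ be a periodic primitive of $\operatorname{sg}(\lambda^{-1}\sin y)$, and define
$$\beta(y)=\chi\Big(\frac{\operatorname{dist}(y,\pi\mathbb Z)}{L\lambda}\Big),\qquad g_\pm(y)=g\big(y\mp4\lambda\beta(y)\big),\qquad I_\pm=\pi\mathbb Z\pm[2\lambda,6\lambda].$$
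Then $|g_\pm-g|\le C\lambda$. The $j$-th derivatives of $g$ and $g_\pm$ are $O(\lambda^{1-j})$ for $j\ge1$. Moreover,
$$|g_\pm'(y)|\ge1/2\qquad\text{for }y\notin I_\pm.\tag{5.2}$$
Indeed, $|4\lambda\beta'|\le1/2$. So if $|g_\pm'(y)|<1/2$, then $y\mp4\lambda\beta(y)$ is within $2\lambda$ of $\pi\mathbb Z$. In that case $y$ is within $6\lambda$ of $\pi\mathbb Z$, which gives $\beta(y)=1$ and $y\in I_\pm$.

**The instances.** Let $0<\rho\le\lambda$ and $a=c_0\rho^{m+1}$. Given a smooth displacement $v:\mathbb T^d\to\mathbb R^{d-1}$, set
$$F_\pm(z)=Q_\sigma\big(x+v(z)\big)+\frac a\lambda g(y)+s_\pm(z),\qquad s_\pm(z)=\frac a\lambda\,\chi\Big(\frac{r(x)}\rho\Big)\big(g_\pm(y)-g(y)\big).\tag{5.3}$$
The *signal* $s_\pm$ is supported in the union of tubes
$$V=\{r(x)\le\rho,\ \operatorname{dist}(y,\pi\mathbb Z)\le L\lambda\}.$$
Since $\rho\le\lambda$, we have
$$|s_\pm|\le Ca,\qquad\|\mathrm D^js_\pm\|+\frac a\lambda|g^{(j)}|\le Ca\rho^{-j}\quad(j\ge1).\tag{5.4}$$
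In particular, $F_\pm$ define graph instances when $v=0$.

**Lemma 10** (Location of the stationary points). *Let $c_0=c_0(d,m)$ be small, $\|v\|\le\rho/4$ and $\|\mathrm Dv\|\le1/2$. Then $\|\nabla F_\pm(x,y)\|\ge a/(4\lambda)$ whenever $y\notin I_\pm$.*

*Proof.* If $r(x)>\rho/2$, then $r(x+v)\ge\rho/4$. Eqs. (5.1) and (5.4) give $\|\nabla_xF_\pm\|\ge c\rho^m-Ca/\rho\ge a/\rho\ge a/\lambda$.

If $r(x)\le\rho/2$, differentiate along the vector $\big(-(I+\mathrm D_xv)^{-1}\partial_yv,\,1\big)$, whose norm is at most $2$. The derivative of $x+v$ in this direction is zero. The cutoff in $s_\pm$ equals one and has zero gradient. Thus the derivative of $F_\pm$ is $(a/\lambda)g_\pm'(y)$, and Eq. (5.2) applies. ∎

From now on, $\lambda=C_1\delta$ with a large constant $C_1$. The sets $I_+$ and $I_-$ are $4\lambda$ apart. Hence the closed $\delta$-neighborhoods $\mathcal E_\pm$ of $\iota(\mathbb T^{d-1}\times I_\pm)\times\mathbb R$ are disjoint. By Lemma 10 and Eq. (2.2), they contain all $(\delta,\varepsilon)$-stationary points of the respective instances, for
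$$\varepsilon=c\rho^{m+1}/\delta.\tag{5.5}$$
It remains to find how large $\rho$ can be while the sign stays hidden.

### 5.2 Valleys that Avoid the Samples

**Theorem 11** (Quasi-uniform samples). *Let $Z\subset\mathbb T^d$ be any quasi-uniform set of $n$ points, and let $h\le\delta\le c$. There are two graph instances that coincide above a neighborhood of $Z$ and have no common $(\delta,ch^{m+1}/\delta)$-stationary point. Their common sample above $Z$ is quasi-uniform in both, with a comparable constant.*

*Proof.* The fill distance of $Z$ is at least $ch$, by a volume comparison. So we can choose $\sigma\in[ch,h]$ no larger than its separation radius. Take $\rho=\sigma/L$ and $v=0$ in Eq. (5.3). We bend the valleys around the points $z_i=(x_i,y_i)$ of $Z$ using the map
$$\Theta(z)=z+4\rho\sum_{i:\,r(x_i)\le2\rho}\chi\big(\|z-z_i\|/\sigma\big)e_1.$$
The summands are nonzero on disjoint balls. Hence $\|\mathrm D\Theta-I\|\le1/2$, and $\|\mathrm D^j\Theta\|\le C\sigma^{1-j}$ for $j\ge1$.

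Consider the functions $F_\pm\circ\Theta$. On the images of these balls we have $r\le2\sigma$, so Eqs. (5.1) and (5.4) give $\|\mathrm D^jF_\pm\|\le C\sigma^{m+1-j}$ there for $j\ge1$. By the chain rule, the compositions satisfy the same bound on the balls. Elsewhere $\Theta$ is the identity. Thus $F_\pm\circ\Theta$ define graph instances.

The map $\Theta$ preserves $y$, so Lemma 10 holds for the compositions with $a/(8\lambda)$. Eq. (5.5) therefore still applies. Every $\Theta(z_i)$ has $r\ge2\rho$ and lies outside $V$, so the two functions agree near $Z$. Finally, lifting to a graph instance is uniformly bi-Lipschitz, which preserves quasi-uniformity. ∎

Any algorithm therefore fails with probability at least $1/2$ on one of the two instances, even if it is given tangent data.

**Theorem 12** (Arbitrary designs and random samples). *Let the sample be random, or come from any design, and allow tangent data. No algorithm returns a $(\delta,\varepsilon)$-stationary point with probability at least $2/3$ on every graph instance in any of these cases:*

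1. *$h\le\delta\le c$ and $\varepsilon=cw^{m+1}/\delta$;*
2. *$\delta\le h$ and $\varepsilon=ch^m$;*
3. *$\delta\le ch^{m+1}$ and $\varepsilon=ch$.*

*Proof.* Suppose two functions agree outside a closed set of volume at most $c'/n$, with $c'$ small. A random sample avoids this set with probability at least $3/4$ under either instance. For a design, Fubini's theorem gives the same conclusion after a suitable common translation of the two functions. Conditionally on avoidance, the two laws of the data coincide. Their total variation distance is therefore at most $1/4$.

For case 1, use Eq. (5.3) with $\sigma=1$, $v=0$, and $\rho$ a small multiple of $w$. Then $\operatorname{vol}V\le C\lambda\rho^{d-1}\le c'/n$, and Lemma 3 applies with Eq. (5.5). Case 2 follows from case 1 at $\delta=h$.

For case 3, let $\rho$ be a small multiple of $h$, and use the functions
$$-\sum_{i=1}^d\cos z_i\ \pm\ a\chi\big(\operatorname{dist}(z,\pi\mathbb Z^d)/\rho\big),\qquad a=c_0\rho^{m+1}.$$
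They differ on a set of volume $O(\rho^d)$. For small $c_0$, their gradients have norm at least $\rho/4$ wherever $\operatorname{dist}(z,\pi\mathbb Z^d)\ge\rho/2$. All points with smaller gradient thus lie on the respective graphs of $-\sum_i\cos z_i\pm a$. These graphs are at distance at least $ca$, so Lemma 3 applies again. ∎

### 5.3 Valleys that Contain Many Samples

For $m=1$, Theorem 12 matches Theorem 7. For $m\ge2$ we need tubes so wide that many samples fall into them, and each such sample reports an exact height.

We mask these heights with a random displacement $v$ of size $h^m$. At distance $r$ from the bottom of a valley, it changes the height by about $h^mr$. By Lemma 10, it creates no stationary points outside the prescribed intervals. To compare the resulting laws we use a change of variables estimate of Cameron–Martin type, proved in Appendix A.

Fix a smooth function $\phi\ge0$, supported in $[-1,1]$, with $\int\phi^2=1$.

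**Lemma 13** (Small nonlinear shifts). *Let $\xi\in\mathbb R^q$ have independent coordinates with density $\phi^2$. Let $T:[-1,1]^q\to\mathbb R^q$ be $\tau$-Lipschitz, with $\|T\|\le\tau$ everywhere. Then the laws of $\xi+T(\xi)$ and $\xi$ are within Hellinger distance $Cq\tau$, where $C$ depends only on $\phi$.*

For $R\ge1$, define
$$\alpha_d(R)=\begin{cases}R^{-1},&d=2,\\ (R\log(eR))^{-1/2},&d=3,\\ R^{-(m+1)/(2m+d-1)},&d\ge4.\end{cases}$$

**Theorem 14** (Random samples, $m\ge2$). *Let $m\ge2$, $h\le\delta\le c$, and*
$$\varepsilon=c\,\frac{h^{m+1}}\delta\,\alpha_d(\delta/h).$$
*From a random sample without tangent data, no algorithm returns a $(\delta,\varepsilon)$-stationary point with probability at least $2/3$ on every graph instance.*

For $d=2$ this value is $ch^mw/\delta$. For $d=3$ it is $ch^mw/(\delta\sqrt{\log(e\delta/h)})$.

*Proof.* Choose $\ell\in[h/2,h]$ such that $2\pi/\ell$ is an even integer. Put
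$$R=\lambda/\ell,\qquad\alpha=c_1\alpha_d(R),\qquad\rho=\alpha^{1/(m+1)}\ell,\qquad\sigma=1.$$
The small constant $c_1$ is fixed at the end, and the constants $C$ below do not depend on it. We have $\rho\le\ell/2$. Also $\alpha\ge c_1/R\ge c_1\ell$, so $\ell^m=o(\rho)$ because $m\ge2$.

*Step 1: the priors.* A *cell* is a set
$$\Delta=\{\|x-x^*\|<\ell,\ |y-k\ell|<\ell\},$$
where $x^*\in\pi\mathbb Z^{d-1}$, $k\in\mathbb Z$ and $\operatorname{dist}(k\ell,\pi\mathbb Z)\le(L+1)\lambda$. Its center is $z_\Delta=(x^*,k\ell)$, and its parity is that of $k$. There are $O(R)$ cells, and cells of equal parity are disjoint.

Fix a smooth $\vartheta\ge0$, supported in $[-1,1]$, whose integer translates sum to one. Let $\psi_\Delta(z)=\chi(\|x-x^*\|/\ell)\,\vartheta(y/\ell-k)$. Then $\sum_\Delta\psi_\Delta=1$ on $V$.

For coefficients $\xi_\gamma\in[-1,1]^{d-1}$, put
$$S_\xi(\zeta)=\sum_{\gamma\in\mathbb N_0^d}2^{-|\gamma|}\xi_\gamma\zeta^\gamma .$$
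This series and each of its derivatives are bounded on $[-1,1]^d$, uniformly in $\xi$. Give each cell its own coefficients $\xi^\Delta$, with all coordinates independent and of density $\phi^2$. In Eq. (5.3), take
$$v(z)=\ell^m\sum_\Delta\psi_\Delta(z)\,S_{\xi^\Delta}\big((z-z_\Delta)/\ell\big).$$
Then $\|\mathrm D^jv\|\le C\ell^{m-j}$, so Lemma 10 applies to every realization.

We must check that every realization is a graph instance, since $\mathrm D^{m+1}v$ may be of order $1/\ell$. Write
$$Q_1(x+v)-Q_1(x)=\langle v,\Omega\rangle,\qquad\Omega=\int_0^1\nabla Q_1(x+tv)\,dt.$$
On the cells, $\|\Omega\|\le C\ell$, because $\nabla Q_1(x^*)=0$. The chain rule gives $\|\mathrm D^j\Omega\|\le C\ell^{1-j}$ for $j\ge1$. By the product rule,
$$\big\|\mathrm D^j\big(Q_1(x+v)-Q_1(x)\big)\big\|\le C\ell^{m+1-j},\tag{5.6}$$
as required. By Lemma 3 and Eq. (5.5), it now suffices to show that the two laws of the data are close.

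*Step 2: the locations.* Under $\mathcal M_F$, the location of a sample has density proportional to
$$\det(\mathrm D\iota^{\mathsf T}\mathrm D\iota+\nabla F\nabla F^{\mathsf T})^{1/2}.$$
This expression is bounded above and below, and is Lipschitz in $\nabla F$. Let $\mu$ be the location law for $F_0=Q_1+(a/\lambda)g$.

The difference $F_\pm-F_0$ vanishes outside the cells, whose total volume is $O(R\ell^d)$. Its gradient is $O(\ell^m)$, by Eqs. (5.4) and (5.6). For every realization, the joint law of the $n$ locations is therefore within squared Hellinger distance
$$CnR\ell^{d+2m}\le C\ell^{2m-1}$$
of $\mu^{\otimes n}$. At a cost of $o(1)$ in total variation, we may assume that the locations have law $\mu^{\otimes n}$ and are independent of the coefficients.

*Step 3: reduction to one cell.* Let $\mathbb P[s]$ be the law of the data when the signal in Eq. (5.3) is $s$. Fix $s\in\{s_+,s_-\}$. Write $s=s^{\rm e}+s^{\rm o}$, where the two terms are the sums of $\psi_\Delta s$ over even and odd cells. We will prove
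$$H^2\big(\mathbb P[s^{\rm e}+s^{\rm o}],\mathbb P[s^{\rm o}]\big)\le C(c_1+\lambda).\tag{5.7}$$
The same argument, with the parities exchanged, bounds $H^2(\mathbb P[s^{\rm o}],\mathbb P[0])$.

Reveal the locations and all coefficients of the odd cells. In an even cell having $N$ locations with $\psi_\Delta>0$, also reveal the coefficients with $|\gamma|\ge N$. Revealing these variables can only increase the distance. Conditionally on them, the heights in different even cells are independent. At locations where all even cutoffs vanish, the heights are determined and agree under the two laws.

The left side of Eq. (5.7) is thus at most $\sum_{\Delta\text{ even}}\mathbb E H_\Delta^2$, where $H_\Delta$ is the conditional Hellinger distance for the heights in $\Delta$.

*Step 4: absorbing the signal into the coefficients.* Fix an even cell with $N\ge1$ such locations $z_i=(x_i,y_i)$. Put
$$\zeta_i=(z_i-z_\Delta)/\ell,\qquad r_i=r(x_i)/\ell,\qquad\psi_i=\psi_\Delta(z_i),\qquad\omega_i=\nabla Q_1(x_i)/\ell.$$
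Almost surely, the $\zeta_i$ are distinct and $\|\omega_i\|\ge cr_i>0$. Let $v_i^{\rm o}$ be the contribution of the odd cells to $v(z_i)$.

Index the two laws by $t\in\{0,1\}$. Up to a known term independent of $t$, the height at $z_i$ is
$$Q_1\big(x_i+v_i^{\rm o}+\ell^m\psi_iS_\xi(\zeta_i)\big)-Q_1(x_i+v_i^{\rm o})+t\psi_is(z_i).$$
Dividing by $\psi_i\ell^{m+1}$ gives the equivalent observation $Y_i=\langle\omega_i,S_\xi(\zeta_i)\rangle+b_i^t(\xi)$, where
$$b_i^t(\xi)=\frac1\ell\int_0^1\Big\langle\nabla Q_1\big(x_i+v_i^{\rm o}+\theta\ell^m\psi_iS_\xi(\zeta_i)\big)-\nabla Q_1(x_i),\,S_\xi(\zeta_i)\Big\rangle d\theta+\frac{t\,s(z_i)}{\ell^{m+1}}.$$
The possibly small factor $\psi_i$ has cancelled from the denominator. The map $\xi\mapsto S_\xi(\zeta_i)$ is bounded and Lipschitz in the Euclidean norm, and $\|v_i^{\rm o}\|\le C\ell^m$. So the integral term and its Lipschitz constant are $O(\ell^{m-1})=O(\ell)$. By Eq. (5.4), both $|b_i^t|$ and its Lipschitz constant are at most $C\eta(r_i)$, where
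$$\eta(r)=\ell+\alpha\,\mathbf 1\{r\le\alpha^{1/(m+1)}\}.$$

Let $\xi'\in[-1,1]^q$ collect the unrevealed coefficients, so that $q\le(d-1)N^d$. Define the linear map $\mathbf A\xi'=(\langle\omega_i,S_{\xi'}(\zeta_i)\rangle)_{i\le N}$. It has a right inverse $\mathbf B$, whose $i$-th column is the coefficient vector, in the basis $2^{-|\gamma|}\zeta^\gamma$, of the polynomial
$$\frac{\omega_i}{\|\omega_i\|^2}\prod_{j\ne i}\frac{\langle\zeta-\zeta_j,\zeta_i-\zeta_j\rangle}{\|\zeta_i-\zeta_j\|^2}.$$
This polynomial has degree $N-1$. The norm of its coefficient vector is at most $C^NW_i/r_i$, where
$$W_i=\prod_{j\ne i}\|\zeta_i-\zeta_j\|^{-1}.$$

Up to a known vector independent of $t$, we now have $Y=\mathbf A\big(\xi'+\mathbf Bb^t(\xi')\big)$. Lemma 13 compares each of the two laws with the law of $\mathbf A\xi'$. Using $H_\Delta^2\le2$, and absorbing powers of $N$ into $C^N$, we obtain
$$H_\Delta^2\le C^N\sum_{i=1}^N\min\big\{1,\,W_i^2\eta(r_i)^2/r_i^2\big\}.\tag{5.8}$$

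*Step 5: averaging over the locations.* The density of $\mu$ is bounded, and $\binom nN\ell^{dN}\le1/N!$. By Eq. (5.8) and symmetry,
$$\mathbb EH_\Delta^2\le\sum_{N\ge1}\frac{C^N}{N!}\int\min\big\{1,\,W_1^2\eta(r_1)^2/r_1^2\big\}\,d\zeta_1\cdots d\zeta_N,$$
where each variable ranges over the rescaled cell.

For $j\ge2$, use $\zeta_j-\zeta_1$ as a new variable, and enlarge its range to the ball of radius $3$. Then $W=W_1$ no longer depends on $\zeta_1$. Its integral over the new variables satisfies $\int W^p\le C^N$ for each fixed $0\le p<d$. The integral over $\zeta_1$ is at most a constant times
$$\int_0^1\min\Big\{1,\frac{W^2\eta(r)^2}{r^2}\Big\}r^{d-2}\,dr\ \le\ C\begin{cases}W(\alpha+\ell),&d=2,\\ (1+W^2)\big(\alpha^2\log(e/\alpha)+\ell\big),&d=3,\\ W^2\big(\alpha^{(2m+d-1)/(m+1)}+\ell\big),&d\ge4.\end{cases}$$
These three estimates are obtained as follows.

- For $d=2$, use $\int_0^\infty\min\{1,u^2/r^2\}\,dr=2u$.
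- For $d=3$, factor out $1+W^2$. Then use $\int_0^1\min\{1,u^2/r^2\}\,r\,dr\le u^2\log(e/u)$ for $u=\alpha$ and $u=\ell$.
- For $d\ge4$, drop the truncation and integrate $\eta(r)^2r^{d-4}$.

In each case the power of $W$ is less than $d$, so the series over $N$ converges. By the choice of $\alpha$, the displayed expression in $\alpha$ is at most $c_1/R$. Hence $\mathbb EH_\Delta^2\le C(c_1/R+\ell)$. Summing over $O(R)$ cells and using $R\ell=\lambda$ proves Eq. (5.7).

By the triangle inequality, $H(\mathbb P[s_+],\mathbb P[s_-])\le C\sqrt{c_1+\lambda}$. This is at most $1/5$ when $c_1$ and $\delta$ are small. Adding the error from Step 2 leaves a total variation distance of at most $1/4$. Lemma 3 now applies with $\varepsilon=c\alpha\ell^{m+1}/\delta$, which has the stated order. ∎

### 5.4 Consequences

**Corollary 15** (Separations). *Let $m\ge2$, fix a small $\delta>0$, and consider graph instances.*

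1. *Without tangent data, for every $d\ge2$, the optimal $\varepsilon$ decreases by at least a positive power of $n$ from fixed quasi-uniform samples to random samples. It does so again from random samples to the best design.*
2. *For $2\le d\le5$, tangent data decrease the optimal $\varepsilon$ for random samples by at least a positive power of $n$. They do not change its order for fixed quasi-uniform samples.*

*Proof.* Write each bound as $(h^{m+1}/\delta)(h/\delta)^\theta$, ignoring logarithms. Theorems 6 and 11 give $\theta=0$ for quasi-uniform samples, with or without tangent data.

For random samples without tangent data, Theorem 7 attains $\theta=1/(d-1)$. Theorem 14 rules out $\theta>1$ for $d=2$, and $\theta>(m+1)/(2m+d-1)$ for $d\ge3$. These limits are strictly below the exponent $(m+1)/(d-1)$ of Proposition 9. For $d\le5$, they are also strictly below the exponent $2/(d-1)$ that Theorem 7 attains with tangent data. ∎

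## 6 Conclusions

Under the sampling assumption of [1], the worst-case gradient accuracy $h^m$ cannot be improved in order until the permitted distance exceeds the sample spacing. Beyond that spacing, the optimal accuracy is $h^{m+1}/\delta$. Random samples do better, because a long flow line is likely to pass unusually close to one of them. We showed that this effect accounts for the entire gain when $m=1$ or $d=2$, and for all but a logarithmic factor when $d=3$.

Two questions remain open for random samples with $m\ge2$. For $d\ge4$, we have only placed the optimal exponent of $h/\delta$ between $1/(d-1)$ and $(m+1)/(2m+d-1)$. With tangent data, we have no lower bound matching part 3 of Theorem 7.

## A Missing Proofs

### A.1 Proof of Lemma 13

Since $H\le\sqrt2$, we may assume $q\tau\le1/2$. Extend $T$ to $\mathbb R^q$ by composing it with the nearest point projection onto the cube. This preserves both bounds on $T$.

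For $0\le t\le1$, the map $\Phi_t=\mathrm{id}+tT$ is a bi-Lipschitz bijection of $\mathbb R^q$. Its Jacobian $J_t$ lies between $(1-\tau)^q$ and $(1+\tau)^q$ almost everywhere. In particular, $1/2\le J_t\le2$ and $|J_t-1|\le2q\tau$.

Let $u(\xi)=\prod_i\phi(\xi_i)$, so that $\|u\|_{L_2}=1$ and $\|\nabla u\|_{L_2}=\sqrt q\,\|\phi'\|_{L_2}$. The density of $\Phi_1(\xi)$ at the point $\Phi_1(x)$ is $u(x)^2/J_1(x)$. Changing variables gives
$$H=\big\|u-(u\circ\Phi_1)\sqrt{J_1}\big\|_{L_2}\le\big\|u\,(1-\sqrt{J_1})\big\|_{L_2}+\sqrt2\,\|u-u\circ\Phi_1\|_{L_2}.$$
The first term is at most $2q\tau$. For the second, another change of variables gives
$$\|u-u\circ\Phi_1\|_{L_2}\le\tau\int_0^1\|(\nabla u)\circ\Phi_t\|_{L_2}\,dt\le\sqrt2\,\tau\|\nabla u\|_{L_2}.$$
Thus $H\le2q\tau+2\tau\sqrt q\,\|\phi'\|_{L_2}\le Cq\tau$. ∎
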